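\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\i{\mathrm{i}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}

\title{A Sharp Gap between Stationarity and Nonstationarity,\\ and a Moment-Free Frequency-Domain Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests that separate long memory from nonstationarity are usually justified in models with a finite variance and a memory parameter. We show that neither is needed. Let $(X_t)$ have strictly stationary ergodic increments, and let $\alpha_\infty\in[0,1/4]$ be the limit of their strong mixing coefficients. Then either $(X_t)$ is strictly stationary up to an additive random constant, or a sample of size $n$ spreads over distances larger than $n^H$ for every $H<1/2-2\alpha_\infty$. No moment, linear representation or scaling limit is assumed. The exponent is sharp for every value of $\alpha_\infty$, and it vanishes at the value taken by $1/f$ noise. We deduce a parameter-free test of nonstationarity, based on epoch periodograms of $e^{\i uX_t}$. Its power tends to one against every stationary ergodic process. Its size tends to zero whenever $\alpha_\infty<1/4$ and, for short epochs, also for linear $1/f$ noise. No test can have this property on the whole class $\alpha_\infty=1/4$.
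\end{abstract}

\section{Introduction}
A stationary series with long memory can imitate a nonstationary one for a very long time, and it is not obvious what must be assumed in order to tell them apart. The tests of \citet{DF} and \citet{PP} require weakly dependent increments. Long memory is allowed in the parametric test of \citet{Robinson}, in the $V/S$ test of \citet{GLP} and in the semiparametric tests of \citet{BD}. Recently, \citet{OP25,OP26} obtained parameter-free tests of $d\ge1/2$ against $d<1/2$ which reach the boundary value $d=1/2$ of the memory parameter, that is, $1/f$ noise. They work with linear processes having four moments and, apart from the short-memory case, power-law coefficients.

\medskip
In all these works the model reduces stationarity to a statement about second moments. In general no such reduction is possible. Second moments may be infinite, and they can mislead when they are finite: \citet{Herrndorf} constructed a strongly mixing white noise whose partial sums have variance $n$ and yet are tight. The sum of this ``unit root'' noise is a strictly stationary process, up to a random constant.

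\medskip
Here we consider the problem without a model. We only assume that $Y_t=X_t-X_{t-1}$ is strictly stationary and ergodic, and we test
\[
H_0:\ X_t\text{ is nonstationary, }I(1),\qquad
H_1:\ X_t\text{ is strictly stationary up to a constant, }I(0).
\]
The strong mixing coefficients $\alpha(N)$ of any sequence lie in $[0,1/4]$ and decrease to a limit $\alpha_\infty$. Strong mixing of $(Y_t)$ means $\alpha_\infty=0$, and it excludes fractional models. The condition $\alpha_\infty<1/4$ only asks that \emph{one} coefficient be below its largest possible value. It allows long memory, antipersistence, nonlinearity and arbitrary tails.

Our main result, Theorem \ref{gap}, states that the sample of an $I(1)$ process spreads at least at the rate
\begin{equation}\label{rate}
n^{1/2-2\alpha_\infty-o(1)}.
\end{equation}
Thus there is a gap between bounded dispersion and the rate (\ref{rate}) in which no process lies. For a nonstationary process whose dispersion is of order $n^{d-1/2}$, this reads $d\ge1-2\alpha_\infty$. Theorem \ref{sharp} shows that Gaussian FARIMA$(0,d,0)$ gives equality for every $d\in[1/2,1]$. These models therefore have the smallest growth exponent among all nonstationary processes with the same $\alpha_\infty$, and the gap closes exactly at $1/f$ noise.

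\medskip
To turn the gap into a test we use the idea of \citet{OP25} of comparing the whole sample with its epochs, but we apply it to the bounded series $e^{\i uX_t}$. Let $\ell=\ell(n)$ be the epoch length, $m=\lfloor n/\ell\rfloor$, and $B_j=\{(j-1)\ell+1,\ldots,j\ell\}$ for $j=1,\ldots,m$. The periodograms of $e^{\i uX_t}$ at frequency zero are
\[
I_n(u)=\frac1{2\pi n}\Big|\sum_{t=1}^ne^{\i uX_t}\Big|^2,\qquad
I_{n,j}(u)=\frac1{2\pi\ell}\Big|\sum_{t\in B_j}e^{\i uX_t}\Big|^2 .
\]
With $\gamma$ the standard normal law and $\kappa(x)=e^{-x^2/2}$, put
\begin{align}
\Delta_{n,m}&=\sup_{r>0}\ 2\pi\int_\R\Big[\frac1m\sum_{j=1}^m\frac{I_{n,j}(v/r)}{\ell}-\frac{I_n(v/r)}{n}\Big]\gamma(dv)\nonumber\\
&=\sup_{r>0}\Big[\frac1{m\ell^2}\sum_{j=1}^m\sum_{s,t\in B_j}\kappa\Big(\frac{X_s-X_t}r\Big)-\frac1{n^2}\sum_{s,t=1}^n\kappa\Big(\frac{X_s-X_t}r\Big)\Big].\label{stat}
\end{align}
This statistic takes values in $[0,1]$ and is invariant under changes of location and scale. By Theorem \ref{test}, it tends to $0$ for every $I(0)$ process and to $1$ for every $I(1)$ process with $\alpha_\infty<1/4$. Theorem \ref{limits} shows that no test extends this to all processes with $\alpha_\infty=1/4$. It also shows that, under mild regularity conditions and with short enough epochs, $\Delta_{n,m}$ separates from $I(0)$ every class that another test can separate from it.

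\medskip
The closest earlier results are of three kinds. The qualitative alternative between tight and escaping partial sums, with no rate, goes back to \citet{Schmidt} and \citet{MS}; see also \citet{Bradley94,Bradley95}. Lemma \ref{cob} is a version of it. For strongly mixing sums that have a nondegenerate limit law, the norming constants are at least $n^{1/2-o(1)}$ \citep[Theorem 18.1.1]{IL}. In the second-order theory, \citet{HSz} and \citet{HSa} describe the spectra for which past and future are at a positive angle, and their description yields power bounds on variances. By Herrndorf's example, such bounds cannot give (\ref{rate}).

Our proof adapts the Helson--Szeg\H{o} argument to the spectral measure of $e^{\i uX_t}$. For stationary series this is the generalized spectrum of \citet{Hong}, and it still exists under $H_0$. The passage from $\alpha_\infty$ to a correlation combines two known devices: mixing convergence of almost invariant functions \citep{Eagleson}, and taking signs of sums of independent pairs \citep{Wits}. Empirical characteristic functions have been used before with stationarity as the null hypothesis; see \citet{LMP} and the references there. Theorem \ref{limits} uses the topological approach of \citet{DP}. Related negative results are due to \citet{Faust}, \citet{Muller} and \citet{Soulier}.

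Section \ref{sec:main} states the gap theorem and shows that it is sharp. Section \ref{sec:test} studies the test and the limits of any test. Section \ref{sec:proofs} proves Lemmas \ref{cob}--\ref{gauss}.

\section{Main Results}\label{sec:main}
Throughout, $(Y_t)_{t\in\Z}$ is a real, strictly stationary and ergodic sequence, $X_t-X_{t-1}=Y_t$, and $S_t=X_t-X_0$ for $t\in\Z$. We call $(X_t)$ an $I(0)$ process if $(Y_t)$ has the law of $(Z_t-Z_{t-1})$ for some strictly stationary sequence $(Z_t)$, and an $I(1)$ process otherwise. For the linear processes of \citet{OP25}, these are the cases $d<1/2$ and $d\ge1/2$.

We realize $(Y_t)$ on $\Omega=\R^\Z$ with the shift $T$, so that $Y_t\circ T=Y_{t+1}$. Let $\mathcal P=\sigma(Y_t,\,t\le0)$, $\mathcal F_N=\sigma(Y_t,\,t\ge N)$, and
\[
\alpha(N)=\sup_{A\in\mathcal P,\ B\in\mathcal F_N}|P(A\cap B)-P(A)P(B)|,\qquad \alpha_\infty=\lim_{N\to\infty}\alpha(N).
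\]
We write
\begin{equation}\label{Hstar}
H_*=\tfrac12-2\alpha_\infty,\qquad \rho=\sin(2\pi\alpha_\infty)=\cos(\pi H_*).
\end{equation}
The dispersion of the sample is measured by its concentration function and by a smooth population version of it:
\[
\mathcal C_n(r)=\sup_{x\in\R}\frac1n\sum_{t=1}^n\mathbf 1\{x\le X_t\le x+r\},\qquad
c_n(r)=\frac1{n^2}\sum_{s,t=1}^n\E\,\kappa\Big(\frac{X_s-X_t}r\Big).
\]
The function $c_n$ is continuous and nondecreasing, and it tends to $1$ as $r\to\infty$. Counting pairs of observations in one interval gives
\begin{equation}\label{Cc}
\E\,\mathcal C_n(r)^2\le e^{1/2}c_n(r).
\end{equation}

\begin{thm}\label{gap}
Let $(X_t)$ be an $I(1)$ process and let $0<H<\frac12-2\alpha_\infty$.

(1) We have $\mathcal C_n(n^H)\overset{P}{\to}0$. In words, no interval of length $n^H$ contains a nonvanishing proportion of $X_1,\ldots,X_n$.

(2) The same growth holds between any two time scales. If $\ell=\ell(n)$ and $r=r(n)$ satisfy $n/\ell\to\infty$, $r\to\infty$ and $\limsup c_\ell(r)<1$, then $c_n\big((n/\ell)^Hr\big)\to0$.
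\end{thm}

\begin{proof}
The argument rests on Lemmas \ref{cob}--\ref{anti}, stated below. For $u\in\R$, stationarity of the increments and Herglotz's theorem give a probability measure $\sigma_u$ on $(-\pi,\pi]$ such that
\begin{equation}\label{spec}
\E\, e^{\i u(S_t-S_s)}=\int e^{\i(t-s)\lambda}\sigma_u(d\lambda),\qquad s,t\in\Z.
\end{equation}
Put
\begin{equation}\label{q}
q_n(u)=\frac{2\pi}n\E I_n(u)=\frac1{n^2}\sum_{s,t=1}^n\E\cos\big(u(X_s-X_t)\big)
=\int\Big|\frac1n\sum_{t=1}^ne^{\i t\lambda}\Big|^2\sigma_u(d\lambda).
\end{equation}
Then $0\le q_n\le1$ and $c_n(r)=\int q_n(v/r)\gamma(dv)$. For every integer $K\ge1$ we have $1-\cos Kx\le K^2(1-\cos x)$, and hence
\begin{equation}\label{mult}
1-q_\ell(u)\le K^2\big(1-q_\ell(u/K)\big).
\end{equation}

Fix $H<H'<h<H_*$ and $\epsilon\in(0,1/2)$, and let $C$ be the constant of Lemma \ref{coh}. Choose an integer $M\ge2$ so large that $K=\lceil M^{H'}\rceil$ satisfies $CK^2M^{-2h}\le\epsilon/2$. By Lemma \ref{hs}, choose $u_0>0$ such that $CK^2\eta(u)\le\epsilon/2$ for $|u|\le u_0$. Lemma \ref{coh} and (\ref{mult}) then give the case $j=1$ of the implication
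\begin{equation}\label{iter}
n\ge M^j\ell,\quad |u|\le u_0,\quad q_n(u/K^j)\ge\epsilon\qquad\Longrightarrow\qquad q_\ell(u)\ge1-\epsilon .
\end{equation}
It holds for all $j\ge1$ by induction, because the case $j=1$ turns its hypothesis into $q_{M^{j-1}\ell}(u/K^{j-1})\ge1-\epsilon\ge\epsilon$.

Suppose now that $c_\ell(r)\le1-\theta$ and $n\ge M^j\ell$. By (\ref{iter}) and Lemma \ref{anti},
\begin{equation}\label{key}
c_n(K^jr)\le\epsilon+\gamma\big\{v:q_n(v/(K^jr))\ge\epsilon\big\}
\le\epsilon+\gamma\{v:|v|>u_0r\}+C_\theta\epsilon^{1/4}.
\end{equation}
Take the largest $j$ with $M^j\le n/\ell$. When $n/\ell$ is large, $K^j\ge(n/(M\ell))^{H'}\ge(n/\ell)^H$. Letting $n\to\infty$ and then $\epsilon\to0$ in (\ref{key}) proves (2).

For (1), take $\ell=\lceil\log n\rceil$. Lemma \ref{cob} provides $r\to\infty$ with $c_\ell(r)=1/2$. Since $(n/\ell)^{H'}r\ge n^H$ for large $n$, part (2) with exponent $H'$ gives $c_n(n^H)\to0$. We conclude by (\ref{Cc}).
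\end{proof}

\begin{lem}\label{cob}
(1) If $(X_t)$ is $I(0)$, then $\lim_nc_n(r)>0$ for every $r>0$, and $S_t=Z_t-Z_0$ almost surely for a strictly stationary ergodic sequence $(Z_t)$.

(2) If $(X_t)$ is $I(1)$, then $c_n(r)\to0$ for every $r>0$. Hence for each $\theta\in(0,1)$ there are $r_\ell\to\infty$ such that $c_\ell(r_\ell)=1-\theta$ for all large $\ell$.

(3) Even without ergodicity, $\lim_nc_n(r)$ exists, and $c_n(r)^{1/2}\le c_k(r)^{1/2}+k/n$ for all $k,n\ge1$.
\end{lem}

\begin{lem}\label{amp}
Let $f_k$ be $\mathcal P$-measurable and $g_k$ be $\mathcal F_1$-measurable real random variables, bounded uniformly in $k$, such that $\|f_k\circ T-f_k\|_2+\|g_k\circ T-g_k\|_2\to0$. Then
\[
\limsup_{k\to\infty}\Big[\Cov(f_k,g_k)-\rho\sqrt{\Var(f_k)\Var(g_k)}\Big]\le0 .
\]
\end{lem}

\begin{lem}\label{hs}
Let $H_*>0$, and let $\Var_u$ denote the variance under $\sigma_u$. There is a function $\eta\ge0$, with $\eta(u)\to0$ as $u\to0$, such that
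\[
\Var_u(\Re w)\le\cot^2(\pi H_*/2)\,\Var_u(\Im w)+\eta(u)
\]
for every $u$ and every $w(\lambda)=\sum_{t\ge0}b_te^{\i t\lambda}$ with real coefficients satisfying $\sum|b_t|\le2$.
\end{lem}

\begin{lem}\label{coh}
Let $0<h<H_*$ and $0<\epsilon<1$. There is a constant $C$, depending only on $h$, $H_*$ and $\epsilon$, such that for all $u\in\R$ and $n,\ell\ge1$,
\[
q_n(u)\ge\epsilon\qquad\Longrightarrow\qquad 1-q_\ell(u)\le C\Big[\Big(\frac{\ell-1}n\Big)^{2h}+\eta(u)\Big].
\]
\end{lem}

\begin{lem}\label{anti}
Let $\theta,\epsilon\in(0,1)$. If $c_\ell(r)\le1-\theta$, then $\gamma\{v:q_\ell(v/r)\ge1-\epsilon\}\le C_\theta\epsilon^{1/4}$, where $C_\theta$ depends only on $\theta$.
\end{lem}

The next theorem shows that the exponent $1/2-2\alpha_\infty$ cannot be increased for any value of $\alpha_\infty\in[0,1/4]$.

\begin{thm}\label{sharp}
Let $1/2\le d\le1$, and let $(Y_t)$ be centred Gaussian with spectral density $|1-e^{\i\lambda}|^{2-2d}$, so that $(X_t)$ is FARIMA$(0,d,0)$. Then $(X_t)$ is $I(1)$,
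\[
\alpha(N)=\frac{1-d}2\quad\text{for all }N\ge1,
\]
and $\mathcal C_n(n^H)\overset{P}{\to}1$ for every $H>d-\frac12=\frac12-2\alpha_\infty$.
\end{thm}

\begin{proof}
The variance $\Var(S_n)=\int|1-e^{\i n\lambda}|^2|1-e^{\i\lambda}|^{-2d}d\lambda$ is of exact order $n^{2d-1}$ if $d>1/2$, and $\log n$ if $d=1/2$. The Gaussian variables $S_n$ are therefore not tight, and $(X_t)$ is $I(1)$. For $H>d-1/2$, Chebyshev's inequality gives $\max_{1\le t\le n}P(|S_t|>n^H/2)\to0$, so that $\mathcal C_n(n^H)\to1$ in probability. By Theorem \ref{gap}, this forces $1/2-2\alpha_\infty\le d-1/2$. Hence $\alpha(N)\ge\alpha_\infty\ge(1-d)/2$. The reverse inequality is the following lemma.
\end{proof}

\begin{lem}\label{gauss}
For the process of Theorem \ref{sharp}, $\alpha(1)\le(1-d)/2$.
\end{lem}

\section{Testing Procedure and Its Optimality}\label{sec:test}

\subsection{Definition of the critical region}
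We reject $H_0:I(1)$ and declare the series stationary when
\[
\Delta_{n,m}<1/2 .
\]
No memory parameter, tail index or mixing coefficient is estimated. By the next theorem, any other threshold in $(0,1)$ has the same limiting behaviour.

\begin{thm}\label{test}
Let $\ell\to\infty$ and $m\to\infty$, at arbitrary rates.

(1) If $(X_t)$ is $I(0)$, then $\Delta_{n,m}\overset{P}{\to}0$.

(2) If $(X_t)$ is $I(1)$ and $\alpha(N)<1/4$ for some $N$, then $\Delta_{n,m}\overset{P}{\to}1$.

(3) Whatever the value of $\alpha_\infty$, we also have $\Delta_{n,m}\overset{P}{\to}1$ if $S_n/b_n$ converges in distribution to a law with no atom at $0$, where $b_n\uparrow\infty$ is regularly varying and $b_\ell/b_n\to0$.
\end{thm}

\begin{proof}
(1) By Lemma \ref{cob} we may replace $(X_t)$ by a stationary ergodic sequence $(Z_t)$. Let $F$ be its marginal distribution function and $F_n$ the empirical one. For a distribution function $G$, write $J_r(G)=\iint\kappa((x-y)/r)G(dx)G(dy)$. The function $x\mapsto\kappa((x-y)/r)$ has total variation $2$, so $|J_r(G)-J_r(F)|\le4\|G-F\|_\infty$ for all $r$. All epochs have the same law, and (\ref{stat}) gives
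\[
\E\Delta_{n,m}\le4\E\|F_\ell-F\|_\infty+4\E\|F_n-F\|_\infty .
\]
This tends to $0$ by the Glivenko--Cantelli theorem for ergodic sequences.

(2) For every nonrandom $r>0$,
\begin{equation}\label{size}
0\le\E(1-\Delta_{n,m})\le1-c_\ell(r)+c_n(r).
\end{equation}
Fix $\theta\in(0,1)$ and take $r=r_\ell$ from Lemma \ref{cob}. Theorem \ref{gap}(2) and monotonicity give $c_n(r_\ell)\to0$, so the right side of (\ref{size}) tends to $\theta$. Since $\theta$ is arbitrary and $\Delta_{n,m}\le1$, the claim follows.

(3) Take $r=(b_\ell b_n)^{1/2}$ in (\ref{size}). The variables $S_t/b_t$ are tight and $b_\ell/r\to0$, so $c_\ell(r)\to1$. Fix $\epsilon>0$. By regular variation, $b_t/r\to\infty$ uniformly in $\epsilon n\le t\le n$. As the limit law has no atom at $0$, we get $\E\kappa(S_t/r)\to0$ uniformly in this range. Hence $\limsup c_n(r)\le2\epsilon$.
\end{proof}

\subsection{Size and power}
Part (1) gives power tending to one against every stationary ergodic process. We now describe some null processes for which the size tends to zero.

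\medskip\noindent
\textbf{Nonlinear increments.} Part (2) covers all strongly mixing increments, with no mixing rate and no moment. It also covers
\[
Y_t=G(\xi_t,\ldots,\xi_{t-k},e_t,\ldots,e_{t-k}),
\]
where $G$ is any measurable function, $(e_t)$ is i.i.d., and $(\xi_t)$ is an independent Gaussian sequence with spectral density $|1-e^{\i\lambda}|^{-2\delta}f^*(\lambda)$, with $|\delta|<1/2$ and $f^*$ bounded away from $0$ and $\infty$. Indeed, the past and future of $(\xi_t)$ have maximal correlation $\rho_0<1$ \citep{HSz,KR}, and conditioning on $(\xi_t)$ gives $\alpha(k+1)\le\rho_0/4$.

\medskip\noindent
\textbf{Linear processes.} Under the null hypothesis of \citet{OP25}, $\Var(S_n)\sim cn^{2d-1}$ for $1/2<d<3/2$ \citep[Chapter 3]{GKS}, and $\Var(S_n)\sim c\log n$ for $d=1/2$ \citep[Proposition 2.1]{OP26}. Standardized sums of a linear process with i.i.d.\ finite-variance innovations are asymptotically normal as soon as their variance diverges \citep[Theorem 18.6.5]{IL}. So part (3) covers this entire null hypothesis, $1/f$ noise included, if $\log\ell=o(\log n)$.

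The same epochs work for FARIMA$(0,d,0)$ with $0<d\le1$ and symmetric $\beta$-stable innovations, $1<\beta<2$. This process is stationary for $d<1-1/\beta$. Otherwise $S_n$ is stable, with scale asymptotically proportional to $(\log n)^{1/\beta}$ if $d=1-1/\beta$, and to $n^{d-1+1/\beta}$ if $d>1-1/\beta$. The test thus finds the true boundary $1-1/\beta$ without knowing $\beta$.

\medskip\noindent
\textbf{Uniform size.} Consider all processes with $P(S_t=0)=0$ for $t\ge1$ and with maximal correlation between $\mathcal P$ and $\mathcal F_1$ at most $\rho_0<1$. For them the inequality of Lemma \ref{amp} holds with $\rho_0$ for each single pair $(f,g)$. Lemmas \ref{hs} and \ref{coh} then hold with $\eta\equiv0$ and with $\pi^{-1}\arccos\rho_0$ in place of $H_*$. Hence (\ref{key}) holds with $u_0=\infty$ and with $M$ depending only on $\epsilon$ and $\rho_0$. Since $c_\ell(0+)=1/\ell$, the equation $c_\ell(r)=1-\theta$ has a solution for all $\ell\ge2$ and $0<\theta<1/2$. By (\ref{size}),
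\[
P(\Delta_{n,m}<1/2)\le2\big(\theta+\epsilon+C_\theta\epsilon^{1/4}\big)\qquad\text{for }m\ge M .
\]
The size therefore tends to zero uniformly over this class.

\medskip\noindent
\textbf{Comparison with the tests of Ould Haye and Philippe.} Their statistics have a nondegenerate limit at $d=1/2$, which allows calibration to a nominal level within the linear model. Theorem \ref{test} gives no such limit law. It makes both error probabilities vanish, on a much larger class. At $d=1/2$ its proof relies on $\log\ell/\log n\to0$, so the convergence may be slow there. We make no claim about small samples.

\subsection{What any test can achieve}
By a test we mean a sequence of measurable functions $\phi_n(Y_1,\ldots,Y_n)\in[0,1]$, giving the probability of rejecting $H_0$. This includes all location-invariant tests.

\begin{thm}\label{limits}
(1) Suppose that $\E\phi_n\to1$ for every stationary Gaussian process with spectral density $|\lambda|^{-2d}f^*(\lambda)$, where $0<d<1/2$ and $f^*$ is continuous and positive. Then $\limsup\E\phi_n=1$ for some Gaussian $I(1)$ process whose increments have spectral density
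\begin{equation}\label{slow}
|1-e^{\i\lambda}|^2\,|\lambda|^{-1}L(|\lambda|),
\end{equation}
with $L\le1$ slowly varying at $0$. This process has $\alpha_\infty=1/4$.

(2) Suppose that the $\phi_n$ are lower semicontinuous (for instance, indicators of open sets), and that $\E\phi_n\to1$ for every nonconstant $I(0)$ process. Then there is a sequence $R_n\to\infty$, $R_n\le n$, such that whenever $\ell=o(R_n)$,
\[
\limsup_{n\to\infty}\E(1-\Delta_{n,m})\le\limsup_{n\to\infty}\E\phi_n
\]
for every $I(1)$ process with $\E|Y_1|<\infty$.
\end{thm}

By Theorem \ref{test} and part (1), \emph{a test whose error probability tends to zero for each process with $\alpha_\infty\le a$ exists if and only if $a<1/4$}. By part (2), a single choice of epoch lengths makes the size of our test vanish at every process with integrable increments at which the size of $\phi_n$ vanishes.

\begin{proof}
(1) For measurable $g:(0,\pi]\to[0,1/2]$, put $L_g(\lambda)=\exp(-\int_\lambda^\pi g(x)dx/x)$. Let $P_g$ be the centred Gaussian law with spectral density (\ref{slow}) for $L=L_g$. It is ergodic, and this density is at most $|\lambda|$. If $g'=g$ on $(y,\pi]$, the autocovariances of $P_{g'}$ and $P_g$ therefore differ by at most $y^2$. The covariance matrices of $P_g$ are nonsingular. So for fixed $g$ and $n$, the total variation distance between the two laws of $(Y_1,\ldots,Y_n)$ tends to $0$ with $y$, uniformly in such $g'$.

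We construct $g$ by induction, starting from $x_1=\pi$ and $n_0=0$. Suppose that $g$ is defined on $(x_k,\pi]$, and let $g_k$ be its extension by the constant $1/(2k)$ on $(0,x_k]$. Then $P_{g_k}$ is the law of the increments of a stationary process as in the statement, with $2d=1-1/(2k)$. Choose $n_k>n_{k-1}$ with $\E_{g_k}\phi_{n_k}\ge1-1/k$. Then choose $y_k<x_k/2$ such that $\E_{g'}\phi_{n_k}\ge1-2/k$ whenever $g'=g_k$ on $(y_k,\pi]$. Set $g=g_k$ on $(y_k,x_k]$ and $g=0$ on $(x_{k+1},y_k]$, where $x_{k+1}$ is defined by $L_{g_k}(y_k)\log(y_k/x_{k+1})=1$.

For the resulting function, $\E_g\phi_{n_k}\to1$. Since $g(x)\to0$ as $x\to0$, the function $L_g$ is slowly varying. Each interval $(x_{k+1},y_k]$ contributes $1$ to $\int_0^\pi L_g(\lambda)d\lambda/\lambda$, so this integral diverges. By the Riemann--Lebesgue lemma, $\liminf\Var(S_n)\ge4\int_x^\pi L_g(\lambda)d\lambda/\lambda$ for every $x>0$. Hence the process is $I(1)$. Finally $\Var(S_n)=O(\log n)$, so Theorem \ref{gap} forces $\alpha_\infty=1/4$.

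(2) For rational $a,b>0$ and an integer $k\ge1$, let $\mathcal K(a,b,k)$ be the set of shift-invariant laws $P$ on $\R^\Z$, ergodic or not, such that
\[
\E_P|Y_1|\le k,\qquad P\big(\max_{1\le t\le k}|Y_t|<1/k\big)\le b,\qquad \E_P\phi_n\le a\ \text{ for all }n\ge k .
\]
This set is tight, and it is weakly closed by lower semicontinuity. It is therefore compact.

Take $P\in\mathcal K(a,b,k)$ and consider its ergodic decomposition. By Lemma \ref{cob}, the $I(0)$ components form the measurable set where $\lim_nc_n(1)>0$. The zero sequence has weight at most $b$, and by Fatou's lemma the other $I(0)$ components have total weight at most $a$. Hence $\lim_nc_n^P(r)\le a+b$ for every $r$. The map $P\mapsto c_n^P(r)$ is continuous. For $\epsilon>0$, the open sets $\{P:c_j^P(r)<a+b+\epsilon\}$, $j\ge1$, thus cover $\mathcal K(a,b,k)$. A finite subcover and Lemma \ref{cob}(3) give
\begin{equation}\label{dini}
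\limsup_{n\to\infty}\ \sup_{P\in\mathcal K(a,b,k)}c_n^P(r)\le a+b .
\end{equation}
There are countably many triples $(a,b,k)$. By a diagonal argument, (\ref{dini}) holds for all of them with $r$ replaced by one sequence $R_n\to\infty$, which we may take with $R_n\le n$.

Now take an $I(1)$ process with $\E|Y_1|<\infty$, and rationals $a>\limsup\E\phi_n$ and $b>0$. By ergodicity, $P(Y_t=0\text{ for all }t\ge1)=0$. So its law belongs to $\mathcal K(a,b,k)$ for large $k$. Since $1-\kappa(x)\le|x|$, we have $1-c_\ell(R_n)\le\ell\,\E|Y_1|/R_n\to0$. Then (\ref{size}) gives $\limsup\E(1-\Delta_{n,m})\le a+b$, which proves the claim.
\end{proof}

\section{Proofs of Lemmas}\label{sec:proofs}

\noindent{\bf Proof of Lemma \ref{cob}}
\begin{proof}
On $L^2(\Omega\times\R,P\otimes dx)$, consider the unitary operator $(UF)(\omega,x)=F(T\omega,x-Y_1(\omega))$ and the unit vector $F(\omega,x)=(2/(\pi r^2))^{1/4}e^{-x^2/r^2}$. Then $U^tF$ is the translate of $F$ by $S_t$, and a Gaussian integral gives $\langle U^sF,U^tF\rangle=\E\kappa((S_s-S_t)/r)$. Therefore
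\[
c_n(r)=\Big\|\frac1n\sum_{t=1}^nU^tF\Big\|^2 .
\]
By the mean ergodic theorem, these averages converge to some $\bar F=U\bar F$. Cutting the sum into blocks of length $k$ and a remainder gives the inequality in (3).

Suppose that $\bar F\ne0$. The function $\omega\mapsto\int\bar F(\omega,x)^2dx$ is $T$-invariant, so by ergodicity it is a positive constant. Let $\mu(\omega)$ be the smallest median of the probability density proportional to $\bar F(\omega,\cdot)^2$. The identity $\bar F=U\bar F$ gives $\mu=\mu\circ T+Y_1$. Thus $S_t=Z_t-Z_0$ for the stationary ergodic sequence $Z_t=-\mu\circ T^t$, and $(X_t)$ is $I(0)$.

Consequently $c_n(r)\to0$ for an $I(1)$ process. The existence of $r_\ell$ follows from the continuity and monotonicity of $c_\ell$. Conversely, for an $I(0)$ process the variables $S_t$ are tight. Then $\inf_t\E\kappa(S_t/r)>0$, so $\bar F\ne0$, and (1) follows.
\end{proof}

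\noindent{\bf Proof of Lemma \ref{amp}}
\begin{proof}
Pass to a subsequence along which the upper limit is attained and $(f_k,g_k)$ converges in distribution to a law $\nu$ with bounded support. If a marginal of $\nu$ is degenerate, there is nothing to prove. Otherwise let $\varrho$ be the correlation coefficient of $\nu$. We must show that $\varrho\le\rho$.

Fix $N\ge1$. Call a random vector in $\R^2$ admissible if its first coordinate is $\mathcal P$-measurable and its second is $\mathcal F_N$-measurable. Let $\mathcal L$ be the weak closure of the set of laws of admissible vectors. The vectors $W_k=(f_k,g_k\circ T^{N-1})$ are admissible. They satisfy $\|W_k\circ T-W_k\|_2\to0$, and they converge in distribution to $\nu$ because $\|g_k\circ T^{N-1}-g_k\|_2\to0$.

Fix $v\in\R^2$. Every weak limit point of $e^{\i v\cdot W_k}$ in $L^2(P)$ is $T$-invariant. By ergodicity it is constant, and so it equals the characteristic function $\hat\nu(v)$. Hence, for any fixed admissible vector $W$,
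\[
\E\,e^{\i v\cdot(W+W_k)}\longrightarrow\E\,e^{\i v\cdot W}\,\hat\nu(v).
\]
As $W+W_k$ is admissible and convolution is weakly continuous, $\mathcal L$ is stable under convolution with $\nu$. It thus contains all convolution powers of $\nu$. It is also stable under affine maps of each coordinate. By the central limit theorem, $\mathcal L$ contains the law of a standard normal pair $(\xi,\zeta)$ with correlation $\varrho$.

The positive quadrant and the two half-planes that define it are continuity sets of this law. Sheppard's formula and the definition of $\alpha(N)$ give
\[
\frac{\arcsin\varrho}{2\pi}=P(\xi>0,\zeta>0)-P(\xi>0)P(\zeta>0)\le\alpha(N).
\]
Letting $N\to\infty$, we obtain $\varrho\le\sin(2\pi\alpha_\infty)=\rho$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{hs}}
\begin{proof}
Let $\eta(u)$ be the supremum of $\Var_u(\Re w)-\cot^2(\pi H_*/2)\Var_u(\Im w)$ over all $w$ as in the statement. Then $0\le\eta\le4$, and we must show that $\eta(u)\to0$. Given $u$ and $w$, put
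\[
f=\sum_{t\ge0}b_te^{\i uS_{-t}},\qquad g=\sum_{t\ge0}b_te^{\i uS_t}.
\]
These variables are bounded by $2$. The first is $\mathcal P$-measurable and the second is $\mathcal F_1$-measurable. Since $S_t\circ T=S_t+Y_{t+1}-Y_1$ for all $t\in\Z$,
\begin{equation}\label{inv}
\max\big(\|f\circ T-f\|_2,\ \|g\circ T-g\|_2\big)\le4\|e^{\i uY_1}-1\|_2 .
\end{equation}
The right side does not depend on $w$, and it tends to $0$ with $u$.

By (\ref{spec}),
\[
\E g=\E\bar f=\int w\,d\sigma_u,\qquad \E(g\bar f)=\int w^2d\sigma_u,\qquad \E|f|^2=\E|g|^2=\int|w|^2d\sigma_u .
\]
Write $V_1=\Var_u(\Re w)$ and $V_2=\Var_u(\Im w)$. It follows that
\begin{gather*}
\Cov(\Re f,\Re g)+\Cov(\Im f,\Im g)=\Re\big(\E(g\bar f)-\E g\,\E\bar f\big)=V_1-V_2,\\
\Var(\Re f)+\Var(\Im f)=\Var(\Re g)+\Var(\Im g)=V_1+V_2 .
\end{gather*}
Now take any sequences $u_k\to0$ and $w_k$. By (\ref{inv}), Lemma \ref{amp} applies to the real parts and to the imaginary parts. With the Cauchy--Schwarz inequality, it gives
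\[
V_1-V_2\le\rho(V_1+V_2)+o(1).
\]
By (\ref{Hstar}), $\rho<1$ and $(1+\rho)/(1-\rho)=\cot^2(\pi H_*/2)$. Hence $V_1\le\cot^2(\pi H_*/2)V_2+o(1)$. Since the $w_k$ were arbitrary, $\eta(u_k)\to0$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{coh}}
\begin{proof}
Put $\tau(h)=\tan^2(\pi h/2)\cot^2(\pi H_*/2)$. Then $\tau(h)<1$ because $h<H_*$, and $\tau(h)\to0$ as $h\to0$. Assume that $q_n(u)\ge\epsilon$. All constants below depend only on $h$, $H_*$ and $\epsilon$.

\medskip\noindent
\textbf{Case 1: $\epsilon>\tau(h)$.}

Choose $\tau(h)<p'<p<\epsilon$ and put $A=\pi(\epsilon-p)^{-1/2}$. The last integrand in (\ref{q}) is at most $\min(1,\pi^2/(n\lambda)^2)$. Therefore
\begin{equation}\label{mass}
\sigma_u\{|\lambda|\le A/n\}\ge\epsilon-\pi^2/A^2=p .
\end{equation}
Fix an integer $t\ge1$ and take $w(\lambda)=(1-e^{\i t\lambda})^h$, with the principal branch. We have $(1-z)^h=1-\sum_{j\ge1}\pi_jz^j$ with $\pi_j\ge0$ and $\sum\pi_j=1$, so Lemma \ref{hs} applies to $w$. Since $1-e^{\i t\lambda}$ lies in the right half-plane, $|\arg w|\le\pi h/2\le\pi/4$. With $R=\Re w$, this gives
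\[
R\ge0,\qquad|\Im w|\le\tan(\pi h/2)R,\qquad|w|^2\le2R^2 .
\]
Let $\|R\|$ be the norm in $L^2(\sigma_u)$. Lemma \ref{hs} yields
\begin{equation}\label{upper}
\Var_u(R)\le\tau(h)\|R\|^2+\eta(u).
\end{equation}
On the set in (\ref{mass}) we have $R\le b:=(At/n)^h$. The Cauchy--Schwarz inequality on its complement gives $\int R\,d\sigma_u\le b+\sqrt{1-p}\,\|R\|$. Hence $(\int R\,d\sigma_u)^2\le(1-p')\|R\|^2+C'b^2$ for a constant $C'$, that is,
\begin{equation}\label{lower}
\Var_u(R)\ge p'\|R\|^2-C'b^2 .
\end{equation}
Combining (\ref{upper}) and (\ref{lower}), and using $|1-e^{\i t\lambda}|^2\le4|w|^2\le8R^2$, we get
\[
\int|1-e^{\i t\lambda}|^2\sigma_u(d\lambda)\le\frac{8}{p'-\tau(h)}\Big[C'\Big(\frac{At}n\Big)^{2h}+\eta(u)\Big].
\]
The claim follows from the identity
\[
1-q_\ell(u)=\frac1{2\ell^2}\sum_{s,t=1}^\ell\int|1-e^{\i(t-s)\lambda}|^2\sigma_u(d\lambda).
\]

\medskip\noindent
\textbf{Case 2: $\epsilon\le\tau(h)$.}

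We apply Case 1 twice. Choose $h_0\in(0,h)$ with $\tau(h_0)<\epsilon$, and $\epsilon_1\in(\tau(h),1)$. Let $C_0$ and $C_1$ be the constants of Case 1 for $(h_0,\epsilon)$ and $(h,\epsilon_1)$. Choose $D\ge1$ with $C_0D^{-2h_0}\le(1-\epsilon_1)/2$.

If $C_0\eta(u)>(1-\epsilon_1)/2$, the claim holds with any $C\ge2C_0/(1-\epsilon_1)$, because $1-q_\ell\le1$. Otherwise put $n'=\lceil n/D\rceil$, so that $(n'-1)/n\le1/D$. Case 1 with $(h_0,\epsilon)$ gives
\[
1-q_{n'}(u)\le C_0\big[D^{-2h_0}+\eta(u)\big]\le1-\epsilon_1 .
\]
Case 1 with $(h,\epsilon_1)$, applied at the sample size $n'$, then gives
\[
1-q_\ell(u)\le C_1\Big[\Big(\frac{\ell-1}{n'}\Big)^{2h}+\eta(u)\Big]\le C_1D^{2h}\Big[\Big(\frac{\ell-1}{n}\Big)^{2h}+\eta(u)\Big].\qedhere
\]
\end{proof}

\noindent{\bf Proof of Lemma \ref{anti}}
\begin{proof}
This is a level-set estimate of the kind used by \citet{Halasz}. Let $W=(X_s-X_t)/r$, where $s$ and $t$ are uniform on $\{1,\ldots,\ell\}$, independent of each other and of the process. Then $q_\ell(v/r)=\E\cos(vW)$ and $c_\ell(r)=\E\kappa(W)$. Since $1-\kappa(W)\le\theta/2+\mathbf 1\{|W|>\sqrt\theta\}$, the assumption gives $P(|W|>\sqrt\theta)\ge\theta/2$.

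Let $|x|>\sqrt\theta$, and let $v$ have law $\gamma$. Then $vx$ modulo $2\pi$ has a density bounded by a constant depending only on $\theta$. Hence $\gamma\{v:1-\cos(vx)\le\sqrt\epsilon\}\le C'_\theta\epsilon^{1/4}$. For $A=\{v:q_\ell(v/r)\ge1-\epsilon\}$, it follows that
\[
\int_A(1-\cos(vx))\gamma(dv)\ge\sqrt\epsilon\,\big(\gamma(A)-C'_\theta\epsilon^{1/4}\big)_+ .
\]
By Fubini's theorem,
\[
\epsilon\ge\int_A\E(1-\cos(vW))\gamma(dv)\ge\frac\theta2\sqrt\epsilon\,\big(\gamma(A)-C'_\theta\epsilon^{1/4}\big)_+ .
\]
Therefore $\gamma(A)\le(C'_\theta+2/\theta)\epsilon^{1/4}$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{gauss}}
\begin{proof}
The bound is trivial for $d=1/2$, and the $Y_t$ are independent for $d=1$. So let $\delta=1-d\in(0,1/2)$ and $\varrho=\sin(\pi\delta)$.

We first recall the argument of \citet{HSz} showing that linear forms in the past and in the future have correlation at most $\varrho$. The function $F(\lambda)=(1-e^{\i\lambda})^{2\delta}$ has only nonnegative Fourier frequencies. Its modulus is the spectral density, and $|\arg F|\le\pi\delta$. The last property implies $\big||F|-\cos(\pi\delta)F\big|\le\varrho|F|$. Let $a(\lambda)=\sum_{t\le0}a_te^{\i t\lambda}$ and $b(\lambda)=\sum_{t\ge1}b_te^{\i t\lambda}$ be finite sums. Then $\int b\bar aF\,d\lambda=0$, so
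\[
\Big|\int b\bar a|F|\,d\lambda\Big|=\Big|\int b\bar a\big(|F|-\cos(\pi\delta)F\big)d\lambda\Big|
\le\varrho\Big(\int|a|^2|F|\,d\lambda\int|b|^2|F|\,d\lambda\Big)^{1/2},
\]
as claimed.

By approximation, it suffices to consider events $A\in\sigma(Y_{1-k},\ldots,Y_0)$ and $B\in\sigma(Y_1,\ldots,Y_k)$. In canonical coordinates, these $\sigma$-fields are generated by standard normal vectors $\xi,\zeta\in\R^k$ with cross-covariance $\mathrm{diag}(\varrho_1,\ldots,\varrho_k)$, where $0\le\varrho_i\le\varrho$. We may write, in law,
\[
\zeta_i=(\varrho_i/\varrho)\,\xi_i'+(1-\varrho_i^2/\varrho^2)^{1/2}\xi_i'' ,
\]
where $(\xi,\xi')$ is a jointly Gaussian pair of standard normal vectors with cross-covariance $\varrho I$, and $\xi''$ is an independent standard normal vector. Then $P(A\cap B)=\E f(\xi)g(\xi')$, with $f(\xi)=\mathbf 1_A$ and $g(\xi')=P(B\mid\xi')$.

Let $\Phi$ be the standard normal distribution function. Borell's inequality \citep{Borell,MN} states that, for measurable $f,g:\R^k\to[0,1]$ with $\E f(\xi)=\Phi(x)$ and $\E g(\xi')=\Phi(y)$,
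\[
\E f(\xi)g(\xi')\le P(\xi_1\le x,\ \xi_1'\le y).
\]
The derivative of the bivariate normal distribution function with respect to the correlation $s$ is the bivariate density, which is at most $1/(2\pi\sqrt{1-s^2})$. Therefore
\[
P(A\cap B)-P(A)P(B)\le\int_0^\varrho\frac{ds}{2\pi\sqrt{1-s^2}}=\frac\delta2=\frac{1-d}2 .
\]
Replacing $B$ by its complement gives the same bound for the opposite sign.
\end{proof}

\end{document}
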